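\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=3cm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{mdef}{Definition}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sq}{\mathcal{S}^{q-1}}
\newcommand{\cqfd}{\hfill$\square$\par\vspace{3mm}}

\begin{document}

\title{Exact and Optimal Breakdown Points\\ of Distance-based Depths on the Sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Every distance on the unit sphere of~$\R^q$ defines a depth, whose deepest point is a location functional. Pandolfo, Paindaveine and Porzio bounded the breakdown point of this functional from below. We replace their bound by the exact value, for every distribution and every distance that is a metric or is continuous. We then optimize over the distance at unimodal rotationally symmetric distributions. In every dimension, no distance of negative type has a higher breakdown point than the cosine distance. The chord, arc length and cosine distances are strictly ranked in this order, although the lower bound always ranks the first two the other way. We also find the highest breakdown point among rotation-invariant metrics, among anti-symmetric distances and among all monotone distances. For von Mises--Fisher distributions with concentration of order~$\sqrt q$, the breakdown points of all distances of negative type tend to zero as~$q\to\infty$, whereas the best monotone metrics have a positive limit, which we compute.
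\end{abstract}

\section{Introduction}

A depth function orders the points of the sphere~$\Sq=\{x\in\R^q:x'x=1\}$, $q\geq2$, by their centrality with respect to a distribution. Pandolfo, Paindaveine and Porzio (2018), henceforth PPP, measure centrality by the expected distance to an observation. Their class contains the \emph{arc distance depth} (ADD) of Liu and Singh (1992), the \emph{cosine distance depth} (CDD) and the \emph{chord distance depth} (ChDD). The deepest points of the first two are the spherical median and the spherical mean. Since the distance is left to the user, one would like to know how it affects the robustness of the deepest point.

On a sphere, a location functional is usually said to break down when contamination sends it to its antipode. Liu and Singh (1992) gave a lower bound on the resulting breakdown point (BDP) for the ADD, and PPP (Theorem~9) extended it to all bounded distances. He and Simpson (1992) showed that the least median of squares has an optimal BDP on the sphere, that the BDPs of the $L_1$-estimator and the spherical median approach~$1/2$ under high concentration, and that modified versions of these estimators match the least median of squares. Other notions of directional robustness were studied by Ko and Guttorp (1988), Davies and Gather (2006) and Kirschstein et al.\ (2019). Recently, Louvet and Paindaveine (2026) obtained a sharp lower bound on an addition BDP that is meaningful on compact spaces, for a halfspace depth. Pandolfo (2026) considered a distance-based depth on the cylinder, where breakdown is escape to infinity.

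A lower bound cannot show that one distance is more robust than another, nor that a distance is best possible. To our knowledge, these questions have remained open for distance-based depths. We first give the exact BDP, with no assumption on the distribution. Our main results then solve the problem of maximizing it over several classes of distances. Let~$W$ have density~$h(\theta_0'w)$ with respect to the uniform distribution, with $h$ non-decreasing and non-constant. The supremum of the BDP is~$\lambda/(1+\lambda)$, where
$$
\lambda=
\begin{cases}
E[\theta_0'W] & \text{over distances of negative type,}\\
E[{\rm sign}(\theta_0'W)] & \text{over rotation-invariant metrics, and over anti-symmetric distances,}\\
\sup h-1 & \text{over all monotone distances.}
\end{cases}
$$
The first class contains the three distances above and the distances built from continuous rotation-invariant positive definite kernels. Its optimum is attained by the spherical mean. In high dimensions this optimum can be arbitrarily close to zero while the second one is close to~$1/2$.

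Section~\ref{secdef} recalls the definitions and the known bound. Section~\ref{secexact} derives the exact BDP. Section~\ref{secopt} ranks the three classical depths and establishes the optimal values above. Section~\ref{sechigh} finds the optimal value for monotone metrics in high dimensions. Section~\ref{secillu} evaluates the results in two examples, and Section~\ref{secfinal} lists what is left open. All proofs are in the appendix.

\section{Breakdown of distance-based deepest points}
\label{secdef}

By a \emph{distance} we mean a bounded symmetric Borel function~$d:\Sq\times\Sq\to[0,\infty)$ that vanishes exactly on the diagonal. It is a \emph{metric} if it satisfies the triangle inequality. With~$d^{\sup}$ the supremum of~$d$, the depth of PPP with respect to a distribution~$H$ is
$$
D_d(\theta,H)=d^{\sup}-E_H[d(\theta,W)],
$$
and its maximizers are the \emph{deepest points}. Rotation-invariant distances are those of the form $d_\delta(\theta,\psi)=\delta(\theta'\psi)$. We call~$d_\delta$ \emph{monotone} if~$\delta$ is continuous and strictly decreasing, and \emph{anti-symmetric} if $\delta(t)+\delta(-t)=\delta(-1)$ for all~$t$. The ADD, ChDD and CDD correspond to $\delta(t)=\arccos t$, $\sqrt{2-2t}$ and~$1-t$. The first two are metrics and the third is not. We write~$\sigma$ for the uniform distribution on~$\Sq$, $\Delta_\psi$ for the point mass at~$\psi$, and~$x_+=\max(x,0)$.

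It is convenient to measure a contamination level~$\varepsilon$ by its odds~$\lambda=\varepsilon/(1-\varepsilon)$, and to allow any target.

\begin{mdef}[Resistance]
The \emph{resistance}~$\lambda_d(\psi,H)\in[0,\infty]$ of~$H$ to the target~$\psi\in\Sq$ is the infimum of the~$\lambda\geq0$ for which some distribution~$G$ makes~$\psi$ a deepest point with respect to~$(H+\lambda G)/(1+\lambda)$.
\end{mdef}

The condition on~$\lambda$ and~$G$ in this definition is
\begin{equation}
\label{key}
D_d(\phi,H)-D_d(\psi,H)\leq\lambda\,E_G[d(\phi,W)-d(\psi,W)]
\qquad\text{for all }\phi\in\Sq .
\end{equation}
The BDP of a deepest point~$\theta_0$, in the sense of Liu and Singh (1992) and PPP, is
$$
{\rm BDP}_d(H)=\frac{\lambda_d(-\theta_0,H)}{1+\lambda_d(-\theta_0,H)},
$$
which is read as~$1$ if the resistance is infinite. Theorem~9 of PPP states that
\begin{equation}
\label{old}
{\rm BDP}_d(H)\geq\frac{\gamma}{2d^{\sup}},
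\qquad\text{where }\gamma=D_d(\theta_0,H)-D_d(-\theta_0,H).
\end{equation}

\section{Exact breakdown points}
\label{secexact}

The first result gives the resistance to every target. Taking~$\psi=-\theta_0$ gives the BDP.

\begin{thm}{\textbf{(Exact resistance)}}
\label{thexact}
Let~$H$ be any distribution on~$\Sq$ and let~$\psi\in\Sq$.

(i) If~$d$ is a metric, then
$$
\lambda_d(\psi,H)=\sup_{\phi\neq\psi}\frac{(D_d(\phi,H)-D_d(\psi,H))_+}{d(\phi,\psi)}\leq1,
$$
and~\eqref{key} holds with~$G=\Delta_\psi$ for every~$\lambda\geq\lambda_d(\psi,H)$.

(ii) If~$d$ is a continuous distance, then
$$
\lambda_d(\psi,H)=\sup_{\nu\neq\Delta_\psi}
\frac{\big(\int D_d(\phi,H)\,d\nu(\phi)-D_d(\psi,H)\big)_+}
{\max_{w\in\Sq}\big(\int d(\phi,w)\,d\nu(\phi)-d(\psi,w)\big)},
$$
where~$\nu$ ranges over distributions on~$\Sq$.
\end{thm}

Both parts rest on standard devices. Part~(i) uses the triangle inequality as in the majority theorem of location theory (Witzgall, 1964), and Part~(ii) is minimax duality. Part~(i) also has a finite-sample meaning: if~$H_n$ is the empirical distribution of~$n$ points, the least number of points that must be added to make~$\psi$ deepest is exactly~$\lceil n\lambda_d(\psi,H_n)\rceil$.

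If only the depth gap~$\gamma$ is known, the best possible bound is the following.

\begin{thm}{\textbf{(Sharp lower bound)}}
\label{thsharp}
For any distance~$d$, any distribution~$H$ and any deepest point~$\theta_0$,
$$
{\rm BDP}_d(H)\geq\frac{\gamma}{\gamma+d^{\sup}}.
$$
If~$d$ is a metric with~$d(\theta_0,-\theta_0)=d^{\sup}$, then for each~$\gamma\in[0,d^{\sup}]$ equality holds at some~$H$. For the CDD, equality holds at every~$H$, and~$\lambda_{\cos}(-\theta_0,H)=\|E_H[W]\|$.
\end{thm}

This is strictly larger than~\eqref{old} whenever~$0<\gamma<d^{\sup}$, by a factor that tends to~$2$ as~$\gamma/d^{\sup}\to0$. The value for the spherical mean is elementary and is recorded for comparison only.

\section{Optimality properties}
\label{secopt}

We say that~$H$ is \emph{unimodal about}~$\theta_0$ if it has density~$w\mapsto h(\theta_0'w)$ with respect to~$\sigma$, where $h:(-1,1)\to[0,\infty)$ is non-decreasing and non-constant. The von Mises--Fisher (vMF) distribution with concentration~$\kappa>0$ is the case~$h(x)\propto e^{\kappa x}$. For every monotone distance, $\theta_0$ is then the unique deepest point; see Theorem~3 of PPP, Theorem~6.2 of Aveni et al.\ (2024), and Lemma~\ref{lemrefl} below for the version used here. We write~$\lambda_d(H)=\lambda_d(-\theta_0,H)$ and
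$$
X=\theta_0'W,\qquad \rho=E_H[X],\qquad \tau=E_H[{\rm sign}(X)],\qquad h^{\sup}=\sup_{|x|<1}h(x).
$$
These satisfy~$0<\rho<\tau\leq h^{\sup}-1$.

A distance~$d_\delta$ is of \emph{negative type} if~$\delta$ is continuous and, for some constant~$c$, the kernel $c-\delta(\theta'\psi)$ is positive semidefinite on~$\Sq$. This holds whenever $\delta(t)=\sum_{k\geq1}b_k(1-t^k)$ with summable~$b_k\geq0$. In particular, it holds for the arc length, chord and cosine distances, and for the Gaussian-kernel distances~$\delta(t)=1-e^{\beta(t-1)}$, $\beta>0$. Many of these distances give little weight to remote observations, so they might be expected to resist contamination better than the cosine distance. None of them does.

\begin{thm}{\textbf{(Optimality of the cosine distance)}}
\label{thneg}
Let~$q\geq2$ and let~$H$ be unimodal about~$\theta_0$. For every distance~$d$ of negative type,
$$
\lambda_d(H)\leq\rho=\lambda_{\cos}(H).
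$$
More precisely, $-\theta_0$ is a deepest point with respect to~$(H+\rho\Delta_{-\theta_0})/(1+\rho)$ for all these distances simultaneously.
\end{thm}

Since a single contamination defeats the whole class, it does not help to choose the kernel or its bandwidth after seeing the contaminated distribution. For the three classical depths we can say more.

\begin{thm}{\textbf{(Ranking of the classical depths)}}
\label{thrank}
Let~$q\geq2$ and let~$H$ be unimodal about~$\theta_0$. Then

(i) the ChDD attains the bound of Theorem~\ref{thsharp}, that is,
$$
\lambda_{\rm chord}(H)=\frac{1}{\sqrt2}\,E_H\big[\sqrt{1+X}-\sqrt{1-X}\big];
$$

(ii) $\rho/\sqrt2<\lambda_{\rm chord}(H)<\lambda_{\rm arc}(H)<\lambda_{\cos}(H)=\rho$;

(iii) the lower bound~\eqref{old} is strictly smaller for the ADD than for the ChDD.
\end{thm}

PPP observed numerically that, at vMF distributions, the CDD has the largest of the three lower bounds. Part~(ii) proves the corresponding statement for the BDPs themselves, at every unimodal distribution. By Part~(iii), however, the lower bounds always put the ADD and the ChDD in the wrong order.

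To exceed~$\rho$, one has to give up negative type. The next result says how much can be gained.

\begin{thm}{\textbf{(Highest breakdown points)}}
\label{thbest}
Let~$q\geq2$ and let~$H$ be unimodal about~$\theta_0$.

(i) The maximum of~$\lambda_d(H)$ over rotation-invariant metrics is~$\tau$. It is attained by a metric that does not depend on~$H$ and for which~$\theta_0$ is a deepest point.

(ii) The supremum of~$\lambda_d(H)$ over anti-symmetric distances is~$\tau$. It is approached as~$k\to\infty$ by the monotone distances~$\delta(t)=\tanh k-\tanh(kt)$.

(iii) The supremum of~$\lambda_d(H)$ over rotation-invariant distances is~$h^{\sup}-1$. It is approached as~$k\to\infty$ by the monotone distances~$\delta(t)=(1-t)^k$. For~$q=2$, it is attained by~$\delta(t)=(\arccos t)^2$.
\end{thm}

The upper bound in~(ii) comes from making~$H$ antipodally symmetric. This type of argument is classical and we claim no novelty for it; compare He and Simpson (1992) and Davies and Gather (2006). It does not prove~(i), because the deepest points of an antipodally symmetric distribution need not include~$\pm\theta_0$. Indeed, (iii) shows that~$\tau$ is not an upper bound for general distances.

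By~(iii), the intrinsic mean on the circle has BDP exactly~$1-1/h^{\sup}$. The proof uses the fact, which we take from Hotz and Huckemann (2015) and rederive, that the density opposite an intrinsic mean cannot exceed the uniform one. A BDP above~$1/2$ only says that the antipode is hard to reach. Other distant targets may be much easier.

\section{High-dimensional properties}
\label{sechigh}

The optimal metric in Theorem~\ref{thbest}(i) is not monotone. We now show that monotonicity has a real cost, and we compute this cost in high dimensions, for every target. Let~$\Phi$ be the standard normal distribution function and let~$\mathcal M_q$ be the set of monotone metrics on~$\Sq$.

\begin{thm}{\textbf{(Optimal monotone metrics in high dimensions)}}
\label{thhigh}
Let~$H_q$ be the vMF distribution on~$\Sq$ with location~$\theta_0$ and concentration~$\kappa_q$, where $\kappa_q/\sqrt q\to\xi\in(0,\infty)$. Fix~$s\in(0,\pi]$ and let~$\psi_q$ make the angle~$s$ with~$\theta_0$. Then, as~$q\to\infty$, we have $\sqrt q\,\rho\to\xi$, $\tau\to2\Phi(\xi)-1$, and
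$$
\sup_{d\in\mathcal M_q}\lambda_d(\psi_q,H_q)\to2\Phi\Big(\frac{\xi\,c(s)}{2}\Big)-1,
\qquad
c(s)=\begin{cases}1-\cos s&\text{if }s\leq\pi/2,\\ \sin s-\cos s&\text{if }s\geq\pi/2.\end{cases}
$$
In particular, the supremum of the BDP over monotone metrics tends to~$1-1/(2\Phi(\xi/2))$.
\end{thm}

In this regime the BDP is at most~$(\xi+o(1))/\sqrt q$ for every distance of negative type, by Theorem~\ref{thneg}. Over all rotation-invariant metrics, its maximum tends to~$1-1/(2\Phi(\xi))$, by Theorem~\ref{thbest}(i). Requiring a metric to be monotone is therefore asymptotically equivalent to halving the concentration. The proof constructs explicit metrics that approach the limit.

The advantage over negative type is not specific to the antipode. Take~$\delta(t)=\tanh q-\tanh(qt)$ and put~$\phi=\theta_0$ in~\eqref{key}. By Lemma~\ref{lemrefl}(ii) and the normal approximation~\eqref{clt} below, moving the deepest point by an angle of~$s$ \emph{or more} requires odds at least~$\Phi(\xi)-\Phi(\xi\cos s)-o(1)$.

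Theorem~\ref{thhigh} also shows a limitation. Its limit is equivalent to~$\xi s^2/\sqrt{8\pi}$ as~$s\to0$. Thus, for large~$q$, a small contamination level~$\varepsilon$ can move the deepest point by an angle of order~$\sqrt\varepsilon$, whichever monotone metric is used.

\section{Illustrations}
\label{secillu}

Take~$q=3$ and~$h(x)=1+x$, so that~$X$ has density~$(1+x)/2$ on~$[-1,1]$. Then~$\rho=1/3$, $\tau=1/2$, $h^{\sup}=2$ and~$\lambda_{\rm chord}(H)=4/15$. Moreover, $D_{\rm arc}(\phi,H)=\pi/2+(\pi/8)\phi'\theta_0$, so Theorem~\ref{thexact}(i) gives $\lambda_{\rm arc}(H)=(\pi/8)\max_{0<t\leq\pi}(1-\cos t)/t\approx0.2846$. The resulting values are as follows.

\begin{center}
\begin{tabular}{lcc}
\hline
 & Lower bound~\eqref{old} & Exact BDP\\
\hline
ChDD & $0.133$ & $0.211$\\
ADD & $0.125$ & $0.222$\\
CDD (best distance of negative type) & $0.167$ & $0.250$\\
Best rotation-invariant metric & & $0.333$\\
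Supremum over monotone distances & & $0.500$\\
\hline
\end{tabular}
\end{center}

For vMF distributions with~$\kappa_q=2\sqrt q$, the BDPs of the three classical depths tend to~$0$. The optimal BDP tends to about~$0.406$ for monotone metrics and to about~$0.488$ for anti-symmetric distances.

\section{Discussion}
\label{secfinal}

The choice among the three classical distances changes the breakdown odds by less than a factor~$\sqrt2$ at unimodal distributions. Leaving the class of negative type can change them by a factor of order~$\sqrt q$. These conclusions concern the BDP of Liu and Singh (1992). They do not conflict with the non-robustness of the spherical mean in the standardized sense of Ko and Guttorp (1988), which compares displacements with the dispersion of the data.

Several questions remain. We have determined the optimal BDP over monotone metrics only in the limit of Theorem~\ref{thhigh}, and not for fixed~$q$. Theorems~\ref{thneg}--\ref{thbest} assume unimodality, unlike Theorems~\ref{thexact} and~\ref{thsharp}. Finally, the nearly optimal distances are close to step functions, and we have not studied the efficiency of their sample deepest points.

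\appendix
\section*{Appendix}

We write~$D(\phi)$ for~$D_d(\phi,H)$. Given~$\theta_0$, we fix a unit vector~$e\perp\theta_0$ and put~$\phi_s=(\cos s)\theta_0+(\sin s)e$. In integrals with respect to~$\sigma$, the letter~$x$ stands for~$\theta_0'w$.
\vspace{3mm}

\noindent Proof of Theorem~\ref{thexact}.
(i) The triangle inequality gives~$d(\phi,w)-d(\psi,w)\leq d(\phi,\psi)$, with equality at~$w=\psi$. Hence~\eqref{key} holds for some~$G$ if and only if it holds for~$G=\Delta_\psi$, that is, if and only if $D(\phi)-D(\psi)\leq\lambda d(\phi,\psi)$ for all~$\phi$. By the triangle inequality again, this is true for~$\lambda=1$.

(ii) Put~$a(\nu)=\int D\,d\nu-D(\psi)$ and $b(\nu,w)=\int d(\phi,w)\,d\nu(\phi)-d(\psi,w)$. The function $L(\nu,G)=a(\nu)-\lambda\int b(\nu,w)\,dG(w)$ is affine and weakly continuous in each argument, and the set of distributions on~$\Sq$ is convex and weakly compact. The minimax theorem (Sion, 1958) gives
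$$
\min_G\max_\nu L(\nu,G)=\max_\nu\big(a(\nu)-\lambda\max_wb(\nu,w)\big).
$$
Condition~\eqref{key} holds for some~$G$ exactly when the left-hand side is non-positive, hence exactly when $a(\nu)\leq\lambda\max_wb(\nu,w)$ for all~$\nu$. For~$\nu=\Delta_\psi$ both sides vanish. For any other~$\nu$, we have $\max_wb(\nu,w)\geq b(\nu,\psi)>0$. The formula follows.
\cqfd

\noindent Proof of Theorem~\ref{thsharp}.
Taking~$\phi=\theta_0$ and~$\psi=-\theta_0$ in~\eqref{key} gives
\begin{equation}
\label{gap}
\lambda_d(-\theta_0,H)\geq\gamma/d^{\sup},
\end{equation}
which is the bound. Let~$d$ be a metric with~$d(\theta_0,-\theta_0)=d^{\sup}$, and let $H=(1-p)\Delta_{\theta_0}+p\Delta_{-\theta_0}$ with~$0\leq p\leq1/2$. Since $E_H[d(\phi,W)]\geq p\,d(\theta_0,-\theta_0)$, the point~$\theta_0$ is deepest, and~$\gamma=(1-2p)d^{\sup}$. Also,
$$
D(\phi)-D(-\theta_0)=(1-p)\big(d(-\theta_0,\theta_0)-d(\phi,\theta_0)\big)-p\,d(\phi,-\theta_0)\leq(1-2p)\,d(\phi,-\theta_0).
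$$
By Theorem~\ref{thexact}(i), equality holds in~\eqref{gap}. For the CDD, let~$r=\|E_H[W]\|$. Then~$E_H[W]=r\theta_0$ and~$\gamma/d^{\sup}=r$. The distribution~$(H+r\Delta_{-\theta_0})/(1+r)$ has mean zero, so its CDD is constant and equality holds again.
\cqfd

The remaining proofs use a known reflection argument; see, e.g., McCormack and Hoff (2023) and Aveni et al.\ (2024).

\begin{lem}
\label{lemrefl}
Let~$h:(-1,1)\to[0,\infty)$ be non-decreasing with~$\int h(x)\,d\sigma<\infty$.

(i) Let~$v$ be a unit vector with~$v'\theta_0\geq0$, let~$R=I-2vv'$, and let~$g$ be a bounded Borel function with~$g(Rw)=-g(w)$. Then
$$
\int g(w)h(\theta_0'w)\,d\sigma(w)=\int_{v'w>0}g(w)\big\{h(\theta_0'w)-h(\theta_0'Rw)\big\}\,d\sigma(w).
$$
The factor in braces is non-negative on~$\{v'w>0\}$. If~$v'\theta_0>0$ and~$h$ is non-constant, it is positive on a subset of positive measure.

(ii) If~$k:[-1,1]\to\R$ is non-decreasing, then $\int k(\phi'w)h(\theta_0'w)\,d\sigma(w)$ is a non-decreasing function of~$\phi'\theta_0$. It is strictly increasing if~$k$ is strictly increasing and~$h$ is non-constant.

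(iii) If~$H$ is unimodal and~$k$ is a bounded odd Borel function that is non-negative (respectively, positive) on~$(0,1)$, then~$E_H[k(X)]$ is non-negative (respectively, positive).
\end{lem}

\noindent Proof of Lemma~\ref{lemrefl}.
(i) Substitute~$Rw$ for~$w$ on~$\{v'w<0\}$, and note that $\theta_0'w-\theta_0'Rw=2(v'w)(v'\theta_0)$. If~$h$ is non-constant, there is~$c\in(-1,1)$ such that~$h(y)>h(z)$ whenever~$y>c>z$. If~$v'\theta_0>0$, then~$R\theta_0\neq\theta_0$. The set~$\{w:\theta_0'w>c>(R\theta_0)'w\}$ is then open and non-empty, because it is the difference of two caps with equal radii and distinct centres. It is contained in~$\{v'w>0\}$.

(ii) For~$\phi\neq\psi$ with~$\phi'\theta_0\geq\psi'\theta_0$, apply~(i) with $v=(\phi-\psi)/\|\phi-\psi\|$ and $g(w)=k(\phi'w)-k(\psi'w)$.

(iii) Apply~(i) with~$v=\theta_0$ and~$g(w)=k(\theta_0'w)$.
\cqfd

\noindent Proof of Theorem~\ref{thneg}.
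Let~$P_j$ and~$Q_j$ be the Gegenbauer polynomials of degree~$j$ associated with~$\Sq$ and~$\mathcal S^{q+1}$, normalized by~$P_j(1)=Q_j(1)=1$. For~$q=2$, this means~$P_j(\cos t)=\cos jt$. We use the following classical facts (M\"uller, 1966; Dai and Xu, 2013).

First, $P_1(x)=x$, $|P_j|\leq1$ on~$[-1,1]$, $P_j(-x)=(-1)^jP_j(x)$, and~$\int P_j(x)\,d\sigma=0$ for~$j\geq1$. Second, the differential equation
$$
\big((1-x^2)^{(q-1)/2}P_j'(x)\big)'=-j(j+q-2)(1-x^2)^{(q-3)/2}P_j(x)
$$
and the identity~$(q-1)P_j'=j(j+q-2)Q_{j-1}$ give, for~$j\geq1$,
\begin{equation}
\label{cap}
\int_y^1P_j(x)(1-x^2)^{(q-3)/2}\,dx=\frac{(1-y^2)^{(q-1)/2}}{q-1}\,Q_{j-1}(y).
\end{equation}
Third, Laplace's formula states that $Q_j(y)=E[(y+i\sqrt{1-y^2}\,U)^j]$, where~$U$ is a coordinate of a uniform point of~$\mathcal S^q$. Hence, for~$|y|<1$, we have~$|Q_j(y)|<1$ for~$j\geq1$, and~$Q_j(y)\to0$ as~$j\to\infty$. Fourth, the Funk--Hecke formula gives $E_H[P_j(\phi'W)]=\rho_jP_j(\phi'\theta_0)$, where~$\rho_j=E_H[P_j(X)]$.

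Under~$\sigma$, the variable~$x$ has density~$C_q(1-x^2)^{(q-3)/2}$ for a constant~$C_q$. Except at countably many points, $h(x)=h(-1+)+\int_{(-1,x)}dh(y)$. Fubini's theorem and~\eqref{cap} therefore give, for~$j\geq1$,
$$
\rho_j=\int_{(-1,1)}Q_{j-1}(y)\,d\mu(y),
\qquad
d\mu(y)=\frac{C_q}{q-1}(1-y^2)^{(q-1)/2}\,dh(y).
$$
The measure~$\mu$ is non-negative and non-zero, and the case~$j=1$ shows that its mass is~$\rho$. Thus~$|\rho_j|<\rho$ for~$j\geq2$, and~$\rho_j\to0$ by dominated convergence. It follows that
$$
\rho_*:=\sup_{j\geq2}|\rho_j|<\rho .
$$

By Schoenberg (1942), a continuous function~$k$ defines a positive semidefinite kernel~$k(\theta'\psi)$ on~$\Sq$ if and only if~$k=\sum_{j\geq0}a_jP_j$ with summable~$a_j\geq0$. Apply this to~$k=c-\delta$. Since~$\delta(1)=0$, we get $\delta=\sum_{j\geq1}a_j(1-P_j)$. Let~$\phi\in\Sq$ and~$y=-\phi'\theta_0$, so that~$d(\phi,-\theta_0)=\delta(y)$. Then
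\begin{align}
D(\phi)-D(-\theta_0)
&=\sum_{j\geq1}a_j\rho_j\big(P_j(-y)-P_j(-1)\big)
=\sum_{j\geq1}(-1)^{j+1}\rho_j\,a_j\big(1-P_j(y)\big)\nonumber\\
&\leq\rho\,\delta(y)-(\rho-\rho_*)\sum_{j\geq2}a_j\big(1-P_j(y)\big).
\label{spectral}
\end{align}
The last sum is non-negative, so~\eqref{key} holds with~$\psi=-\theta_0$, $\lambda=\rho$ and~$G=\Delta_{-\theta_0}$. Finally, $E_H[W]=\rho\theta_0$, so~$\lambda_{\cos}(H)=\rho$ by Theorem~\ref{thsharp}.
\cqfd

\noindent Proof of Theorem~\ref{thrank}.
(i) Fix~$a\in(0,1)$ and let~$F(s)=E_H[(2-2a\phi_s'W)^{1/2}]$, a smooth even function of~$s$. Write $(\theta_0'w,e'w)=(B\cos\alpha,B\sin\alpha)$ with~$B\geq0$. Under~$\sigma$, the angle~$\alpha$ is uniform and independent of~$B$ (for~$q=2$, $B=1$). For~$0\leq b<1$, the function~$y(s)=(2-2b\cos(\alpha-s))^{1/2}$ satisfies
$$
y^3\Big(y''+\frac y4\Big)=y^2b\cos(\alpha-s)-b^2\sin^2(\alpha-s)+\frac{y^4}4=1-b^2 .
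$$
Therefore
$$
F''(s)+\frac{F(s)}4=\int\frac{1-a^2B^2}{(2-2aB\cos(\alpha-s))^{3/2}}\,h(B\cos\alpha)\,d\sigma .
$$
Conditioning on~$B$ and applying Lemma~\ref{lemrefl}(ii) on the circle shows that this is non-increasing in~$s\in[0,\pi]$. Hence, for~$N(s)=F(\pi)-F(s)$, the function~$N''+N/4$ is non-decreasing on~$[0,\pi]$. Put
$$
\Omega(s)=N'(s)\cos\frac s2+\frac{N(s)}2\sin\frac s2,
\qquad\text{so that}\qquad
\Omega'(s)=\Big(N''(s)+\frac{N(s)}4\Big)\cos\frac s2 .
$$
We have~$\Omega(0)=N'(0)=0$ and~$\Omega(\pi)=N(\pi)/2=0$. The derivative~$\Omega'$ is first non-positive and then non-negative, so~$\Omega\leq0$ on~$[0,\pi]$. Since~$\Omega(s)/\cos^2(s/2)$ is the derivative of~$N(s)/\cos(s/2)$, we obtain~$N(s)\leq N(0)\cos(s/2)$.

Now let~$a\to1$. As~$\|\phi_s+\theta_0\|=2\cos(s/2)$, the ChDD satisfies
$$
D(\phi_s)-D(-\theta_0)\leq\frac\gamma2\,\|\phi_s+\theta_0\|,
$$
with equality at~$s=0$. Every point of the sphere is some~$\phi_s$ for some choice of~$e$. By Theorem~\ref{thexact}(i), $\lambda_{\rm chord}(H)=\gamma/2$, which is the stated formula.

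(ii) Let~$p_k=4^{-k}\binom{2k}{k}$. On~$[-1,1]$ we have the absolutely convergent expansions
\begin{equation}
\label{series}
\arcsin x=\sum_{k\geq0}\frac{p_k}{2k+1}x^{2k+1},
\qquad
\sqrt{1+x}-\sqrt{1-x}=\sum_{k\geq0}\frac{p_{2k}}{2k+1}x^{2k+1}.
\end{equation}
The second function exceeds~$x$ on~$(0,1)$, so Lemma~\ref{lemrefl}(iii) gives~$\lambda_{\rm chord}(H)>\rho/\sqrt2$.

We next show that~$\lambda_{\rm arc}(H)<\rho$. Each monomial~$t^n$ defines a positive semidefinite kernel. It is thus a non-negative combination of~$P_0,\ldots,P_n$, in which the coefficient of~$P_n$ is not zero. By~\eqref{series}, the coefficients~$a_3$ and~$a_5$ of~$\delta=\arccos$ are therefore positive. From~$(q-1)P_3(y)=(q+2)y^3-3y$ we get
$$
(q-1)(1-P_3(y))=(1-y)\Big((q+2)\big(y+\tfrac12\big)^2+\tfrac34(q-2)\Big).
$$
On~$[-1,1)$ this vanishes only if~$q=2$ and~$y=-1/2$, and there~$P_5(y)=-1/2$. Hence the function
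$$
\frac{\sum_{j\geq2}a_j(1-P_j(y))}{\arccos y}=1-\frac{a_1(1-y)}{\arccos y}
$$
is positive on~$[-1,1)$. It is continuous and tends to~$1$ as~$y\to1$, so its infimum is positive. Inequality~\eqref{spectral} and Theorem~\ref{thexact}(i) now give~$\lambda_{\rm arc}(H)<\rho$.

It remains to show that~$\lambda_{\rm chord}(H)<\lambda_{\rm arc}(H)$. We use the point~$\phi_{\pi/4}$, whose arc distance to~$-\theta_0$ is~$3\pi/4$. Write~$e'W=\sqrt{1-X^2}\,V$, where~$V\in[-1,1]$ is symmetric and independent of~$X$. The function
$$
A(x)=E\Big[\arcsin\frac{x+\sqrt{1-x^2}\,V}{\sqrt2}\Big]
$$
is odd. For~$x\geq0$, it satisfies~$A(x)\geq\arcsin(x/\sqrt2)$, by~\eqref{series} and the inequality $(m+u)^n+(m-u)^n\geq2m^n$ for~$m\geq0$. Since $D_{\rm arc}(\phi,H)=\pi/2+E_H[\arcsin\phi'W]$, Theorem~\ref{thexact}(i) and Lemma~\ref{lemrefl}(iii) give
$$
\lambda_{\rm arc}(H)\geq\frac4{3\pi}E_H[\arcsin X+A(X)]\geq\lambda_{\rm chord}(H)+E_H[g(X)],
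$$
where
$$
g(x)=\frac4{3\pi}\Big(\arcsin x+\arcsin\frac x{\sqrt2}\Big)-\frac{\sqrt{1+x}-\sqrt{1-x}}{\sqrt2}.
$$
By Lemma~\ref{lemrefl}(iii), it suffices to show that~$g>0$ on~$(0,1)$. We have~$g(1)=0$ and~$g(x)=\sum_{k\geq0}g_kx^{2k+1}$, with
$$
g_k=\frac{p_k}{2k+1}\Big(\frac4{3\pi}\big(1+2^{-k-1/2}\big)-\frac{p_{2k}}{\sqrt2\,p_k}\Big).
$$
For~$k=0$, the first term in the parentheses exceeds~$0.72$ and the second is~$1/\sqrt2<0.71$, so~$g_0>0$. For~$k\geq2$, the first term is at most $\frac4{3\pi}(1+2^{-5/2})=0.4994\ldots<1/2$. The sequence~$kp_k^2$ is increasing, because the ratio of consecutive terms is~$(2k+1)^2/(4k(k+1))$. Hence~$p_{2k}/p_k\geq1/\sqrt2$, the second term is at least~$1/2$, and~$g_k<0$ for~$k\geq2$. For~$0<x<1$, it follows that
$$
g(x)=g(x)-x^3g(1)=g_0(x-x^3)+\sum_{k\geq2}g_k(x^{2k+1}-x^3)>0 .
$$

(iii) Put~$\beta=\arcsin X$. The bound~\eqref{old} equals~$E_H[\beta/\pi]$ for the ADD and~$E_H[\sin(\beta/2)/\sqrt2]$ for the ChDD. These two odd functions of~$\beta$ agree at~$0$ and~$\pi/2$. In between, the first is linear and the second is strictly concave. Lemma~\ref{lemrefl}(iii) concludes the proof.
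\cqfd

\noindent Proof of Theorem~\ref{thbest}.
(i) Let~$d$ be a rotation-invariant metric and let~$\phi\neq\psi$. Take $v=\pm(\phi-\psi)/\|\phi-\psi\|$, with the sign chosen so that~$v'\theta_0\geq0$. The reflection~$R=I-2vv'$ exchanges~$\phi$ and~$\psi$. Thus $g(w)=d(\psi,w)-d(\phi,w)$ satisfies~$g(Rw)=-g(w)$, and~$|g|\leq d(\phi,\psi)$. Applying Lemma~\ref{lemrefl}(i) to~$g$ and to~${\rm sign}(v'w)$, and then Lemma~\ref{lemrefl}(ii), we obtain
$$
D(\phi)-D(\psi)=E_H[g(W)]\leq d(\phi,\psi)\,E_H[{\rm sign}(v'W)]\leq d(\phi,\psi)\,\tau .
$$
By Theorem~\ref{thexact}(i), $\lambda_d(H)\leq\tau$.

Now let~$\delta(1)=0$, $\delta(t)=2$ for~$-1<t<0$, and~$\delta(t)=1$ otherwise. Then~$d_\delta$ is a metric, because its non-zero values lie in~$[1,2]$. As~$H$ has no atoms, $D(\phi)=P_H[\phi'W\geq0]$, which is maximal at~$\theta_0$ by Lemma~\ref{lemrefl}(ii). Here~$\gamma=\tau$ and~$d(\theta_0,-\theta_0)=1$, so Theorem~\ref{thexact}(i) gives~$\lambda_d(H)\geq\tau$.

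(ii) The function~$(h(-x)-h(x))_+/\tau$ is the density of a distribution~$G$. The measure~$H+\tau G$ has the even density~$\max(h(x),h(-x))$. For anti-symmetric~$\delta$, the corresponding depth is constant, so~$\lambda_d(H)\leq\tau$. For~$\delta(t)=\tanh k-\tanh(kt)$, inequality~\eqref{gap} gives $\lambda_d(H)\geq E_H[\tanh(kX)]/\tanh k$, which tends to~$\tau$.

(iii) If~$h^{\sup}<\infty$, take~$\lambda=h^{\sup}-1$ and let~$G$ have density~$(h^{\sup}-h(x))/\lambda$. Then $(H+\lambda G)/(1+\lambda)=\sigma$, whose depth is constant. This proves the upper bound.

Conversely, suppose that~\eqref{key} holds with~$\psi=-\theta_0$, and put~$m=\int\delta(-x)\,d\sigma$. Integrating~\eqref{key} over~$\phi$ with respect to~$\sigma$ gives $E_H[\delta(-X)]-m\leq\lambda m$. For~$\delta(t)=(1-t)^k$, this reads
$$
1+\lambda\geq\frac{\int(1+x)^kh(x)\,d\sigma}{\int(1+x)^k\,d\sigma}.
$$
The right-hand side tends to~$h^{\sup}$, finite or not, because the probability measures proportional to $(1+x)^k\,d\sigma$ concentrate near~$x=1$.

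Finally, let~$q=2$ and~$d=d_{\rm arc}^2$, and put~$r(w)=\arccos\theta_0'w$. For~$0<s<\pi/2$, the arc distances from~$w$ to the two points~$\phi_{\pi\pm s}$ are~$|\pi-r-s|$ and~$\pi-|r-s|$, in some order. Hence
$$
d(\phi_{\pi+s},w)+d(\phi_{\pi-s},w)-2d(-\theta_0,w)=2s^2-4\pi(s-r(w))_+ .
$$
If~$-\theta_0$ is deepest for~$(H+\lambda G)/(1+\lambda)$, the integral of this with respect to~$H+\lambda G$ is non-negative. Under~$H$, the variable~$r$ has density~$h(\cos r)/\pi$ on~$(0,\pi)$. Therefore
$$
2s^2(1+\lambda)\geq4\int_0^s(s-r)h(\cos r)\,dr\geq2s^2h(\cos s).
$$
Letting~$s\to0$ gives~$1+\lambda\geq h^{\sup}$.
\cqfd

\noindent Proof of Theorem~\ref{thhigh}.
Write~$\kappa=\kappa_q$ and~$\Psi(y)=2\Phi(\xi y/2)-1$, and choose~$e$ so that~$\psi_q=\phi_s$. Note that $c(s)=\cos((s-\pi/2)_+)-\cos s$.

\emph{Step 1: normal approximation.} The even moments of~$x$ under~$\sigma$ give
$$
M(b):=\int e^{bx}\,d\sigma=\sum_{k\geq0}\frac{b^{2k}}{2^kk!\,q(q+2)\cdots(q+2k-2)} .
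$$
Thus~$1\leq M(b)\leq e^{b^2/(2q)}$, and dominated convergence shows that~$M(b_q)\to e^{\beta^2/2}$ whenever~$b_q/\sqrt q\to\beta$. For~$u_q\to u$ and~$a\in\R$, it follows that
$$
E\big[e^{a\sqrt q\,\phi_{u_q}'W}\big]=\frac{M(\|\kappa\theta_0+a\sqrt q\,\phi_{u_q}\|)}{M(\kappa)}\to e^{a\xi\cos u+a^2/2}.
$$
So~$\sqrt q\,\phi_{u_q}'W$ converges in law, and with its moments, to the normal distribution with mean~$\xi\cos u$ and variance~$1$. This gives the limits of~$\sqrt q\rho$ and~$\tau$. By P\'olya's theorem and the compactness of~$[0,\pi]$,
\begin{equation}
\label{clt}
\sup_{u\in[0,\pi]}\ \sup_{z\in\R}\big|P[\sqrt q\,\phi_u'W\leq z]-\Phi(z-\xi\cos u)\big|\to0 .
\end{equation}

\emph{Step 2: reduction to one variable.} For~$d_\delta\in\mathcal M_q$, the function~$f(r)=\delta(\cos r)$ is continuous and increasing on~$[0,\pi]$, with~$f(0)=0$. The triangle inequality along a great circle shows that it is subadditive. In particular,
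\begin{equation}
\label{subadd}
|f(r_1)-f(r_2)|\leq f(|r_1-r_2|),\qquad f(r)\leq\lceil r/t\rceil f(t).
\end{equation}
Put~$A_u=\arccos\phi_u'W$. By Lemma~\ref{lemrefl}(ii), $D(\phi)$ is a decreasing function of the angle~$u$ between~$\phi$ and~$\theta_0$. Among the points at a given angle~$u<s$, the closest to~$\phi_s$ is~$\phi_u$. Theorem~\ref{thexact}(i) therefore gives
$$
\lambda_d(\psi_q,H_q)=\sup_{0\leq u<s}T_f(u),
\qquad
T_f(u)=\frac{E[f(A_s)]-E[f(A_u)]}{f(t)},\quad t=s-u .
$$
Fix~$\eta\in(0,\pi/6]$. We bound~$T_f(u)$ uniformly in~$f$, treating small and large~$t$ separately.

\emph{Step 3: upper bound for~$t\leq2\eta$.} Here~$h(x)=e^{\kappa x}/M(\kappa)$. An orthogonal map exchanging~$\theta_0$ and~$\phi_u$ shows that $E[f(A_u)]=\int f(\arccos x)h(\phi_u'w)\,d\sigma$, and likewise for~$s$. Both densities integrate to one, so
$$
E[f(A_s)]-E[f(A_u)]=\int\big(f(\arccos x)-f(\pi/2)\big)\big(h(\phi_s'w)-h(\phi_u'w)\big)\,d\sigma .
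$$
By~\eqref{subadd}, the first factor is at most~$(1+\pi|x|/(2t))f(t)$ in absolute value. Its~$L^2(\sigma)$ norm is thus at most~$(1+\pi/(2t\sqrt q))f(t)$. The second factor is at most
$$
\kappa\,|(\phi_s-\phi_u)'w|\,\big(e^{\kappa\phi_s'w}+e^{\kappa\phi_u'w}\big)/2
$$
in absolute value. We have~$\|\phi_s-\phi_u\|\leq t$ and~$\int x^4\,d\sigma\leq3/q^2$. By H\"older's inequality, the $L^2(\sigma)$ norm of the second factor is at most $3^{1/4}\kappa q^{-1/2}M(4\kappa)^{1/4}\,t\leq Ct$, where~$C$ depends only on~$\sup_q\kappa_q/\sqrt q$. The Cauchy--Schwarz inequality yields
$$
T_f(u)\leq C\Big(2\eta+\frac\pi{2\sqrt q}\Big).
$$

\emph{Step 4: upper bound for~$t\geq2\eta$.} Write
$$
E[f(A_s)]-E[f(A_u)]=\int_0^\pi K(r)\,df(r),\qquad K(r)=P[A_s\geq r]-P[A_u\geq r].
$$
With~$z=\sqrt q\cos r$, (\ref{clt}) gives $K(r)=\Phi(z-\xi\cos s)-\Phi(z-\xi\cos u)+o(1)$, uniformly in~$u$ and~$r$. Hence $K(r)\leq\Psi(\cos u-\cos s)+o(1)$ for all~$r$, and~$K(r)=o(1)$ uniformly for~$|r-\pi/2|\geq\eta$. Put~$J=f(\pi/2+\eta)-f(\pi/2-\eta)$. Since~$f(\pi)\leq\lceil\pi/(2\eta)\rceil f(t)$, we get
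$$
T_f(u)\leq\frac J{f(t)}\,\Psi(\cos u-\cos s)+o(1),
$$
uniformly in~$f$ and~$u$. By~\eqref{subadd}, $J\leq f(2\eta)\leq f(t)$.

If~$t\leq\pi/2+\eta$, then~$u\geq u_\eta:=(s-\pi/2-\eta)_+$, so the main term is at most~$\Psi(\cos u_\eta-\cos s)$. If~$t>\pi/2+\eta$, then
$$
f(t)\geq f(\pi/2-\eta)+J\geq f(2\eta)+J\geq2J .
$$
The main term is then at most~$\Psi(2)/2\leq\Psi(1)\leq\Psi(c(s))$. Here we used that~$\Psi$ is concave on~$[0,\infty)$ with~$\Psi(0)=0$, and that~$c(s)\geq1$ because~$s>\pi/2$. Combining this with Step~3 gives
$$
\limsup_{q\to\infty}\ \sup_{d\in\mathcal M_q}\lambda_d(\psi_q,H_q)\leq\max\big\{2C\eta,\ \Psi(\cos u_\eta-\cos s),\ \Psi(c(s))\big\}.
$$
The right-hand side tends to~$\Psi(c(s))$ as~$\eta\to0$.

\emph{Step 5: lower bound.} Fix~$u$ with~$(s-\pi/2)_+<u<s$. Let~$z=\xi(\cos u+\cos s)/2$ and, for large~$q$, let~$r_q=\arccos(z/\sqrt q)$. For~$r\geq0$, define
$$
\ell_q(r)=\min(qr,1)+\min\big(q(r-r_q)_+,1\big),\qquad f_q(r)=\ell_q(r)+r/q .
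$$
As soon as~$r_q\geq1/q$, the function~$\ell_q$ is $q$-Lipschitz, and it is subadditive for the following reason. If~$a\leq1/q$, then $\ell_q(a+b)\leq qa+\ell_q(b)=\ell_q(a)+\ell_q(b)$. If~$a,b\geq1/q$, then $\ell_q(a+b)\leq2\leq\ell_q(a)+\ell_q(b)$. So~$f_q$ is continuous, strictly increasing and subadditive, and~$f_q\circ d_{\rm arc}\in\mathcal M_q$.

Since~$0<s-u<\pi/2$ and~$r_q\to\pi/2$, we have~$f_q(s-u)\to1$. For~$v\in\{u,s\}$, the variable~$\ell_q(A_v)$ equals~$1+\mathbb I[A_v\geq r_q]$, unless~$A_v<1/q$ or~$r_q\leq A_v<r_q+1/q$. The latter event implies~$|\sqrt q\,\phi_v'W-z|\leq1/\sqrt q$. By~\eqref{clt}, both events have vanishing probability, and $E[f_q(A_v)]\to1+\Phi(z-\xi\cos v)$. Therefore
$$
T_{f_q}(u)\to\Phi(z-\xi\cos s)-\Phi(z-\xi\cos u)=\Psi(\cos u-\cos s).
$$
Letting~$u$ decrease to~$(s-\pi/2)_+$ gives the matching lower bound~$\Psi(c(s))$. The statement about the BDP is the case~$s=\pi$.
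\cqfd

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Aveni, A., M. Bladt, and S. Mukherjee (2024). Uniform consistency of generalized Fr\'echet means. arXiv:2408.07534.
\item Dai, F. and Y. Xu (2013). \emph{Approximation Theory and Harmonic Analysis on Spheres and Balls}. Springer.
\item Davies, P. L. and U. Gather (2006). Addendum to the discussion of ``Breakdown and groups''. \emph{Ann. Statist.} 34, 1577--1579.
\item He, X. and D. G. Simpson (1992). Robust direction estimation. \emph{Ann. Statist.} 20, 351--369.
\item Hotz, T. and S. Huckemann (2015). Intrinsic means on the circle: uniqueness, locus and asymptotics. \emph{Ann. Inst. Statist. Math.} 67, 177--193.
\item Kirschstein, T., S. Liebscher, G. Pandolfo, G. C. Porzio, and G. Ragozini (2019). On finite-sample robustness of directional location estimators. \emph{Comput. Statist. Data Anal.} 133, 53--75.
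\item Ko, D. and P. Guttorp (1988). Robustness of estimators for directional data. \emph{Ann. Statist.} 16, 609--618.
\item Liu, R. Y. and K. Singh (1992). Ordering directional data: concepts of data depth on circles and spheres. \emph{Ann. Statist.} 20, 1468--1484.
\item Louvet, G. and D. Paindaveine (2026). Halfspace depth on metric spaces: axioms and geometry. arXiv:2612.28949.
\item McCormack, A. and P. Hoff (2023). Equivariant estimation of Fr\'echet means. \emph{Biometrika} 110; arXiv:2104.03397.
\item M\"uller, C. (1966). \emph{Spherical Harmonics}. Lecture Notes in Mathematics 17. Springer.
\item Pandolfo, G. (2026). A depth function for cylindrical data. arXiv:2612.22236.
\item Pandolfo, G., D. Paindaveine, and G. C. Porzio (2018). Distance-based depths for directional data. \emph{Canad. J. Statist.} 46, 593--609. Theorem numbers refer to arXiv:1710.00080.
\item Schoenberg, I. J. (1942). Positive definite functions on spheres. \emph{Duke Math. J.} 9, 96--108.
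\item Sion, M. (1958). On general minimax theorems. \emph{Pacific J. Math.} 8, 171--176.
\item Witzgall, C. (1964). \emph{Optimal Location of a Central Facility: Mathematical Models and Concepts}. National Bureau of Standards Report 8388.
\end{list}

\end{document}
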